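# Phase retrieval for dependent heavy-tailed measurements at the optimal sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval asks for a signal given the magnitudes of its linear measurements. Gao, Liu and Wang solved it from $O(d\log^2d)$ sub-Gaussian measurements whose fourth moments belong to a three-parameter family. In this paper the fourth moments may be arbitrary, provided they are known. We replace sub-Gaussian tails by a moment of order $p>4$ and the requirement that some conditional expectation of the measurement vector be nondegenerate and sub-Gaussian. Whenever stable recovery is possible at all, we achieve it in polynomial time from $O(d)$ measurements, uniformly over signals and with a constant fraction of arbitrary outliers. For sub-Gaussian vectors with unknown fourth moments, we show that $d^{2-s}$ measurements suffice in time $\exp(O(d^s\log^2d))$. A low-degree lower bound matches the exponent $s$.

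## 1. Introduction

In crystallography and optics, a detector records the intensity of a Fourier transform and loses its phase. The finite-dimensional version of this problem concerns a signal $x\in\mathbb F^d$, where $\mathbb F=\mathbb R$ or $\mathbb C$ and $d\ge2$, and data
$$y_j=|a_j^*x|^2+e_j,\qquad j=1,\dots,N.$$
Here the $a_j$ are independent copies of a random vector $a$, and $e\in\mathbb R^N$ is an arbitrary error.

**The Phase Retrieval Problem.** *For which distributions of $a$ can $x$ be recovered, up to a unimodular scalar, stably and in polynomial time from $N=O(d)$ measurements?*

For Gaussian vectors this is achieved by PhaseLift [4] and by a truncated version [6] of Wirtinger Flow [5]. For vectors with independent sub-Gaussian entries, PhaseLift was analyzed in [16, 17] and nonconvex methods in [21, 22]. Huang and Li [15] obtain $N=O(d)$ for independent entries with a moment of order $p>4$, and for projective 4-designs.

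Less is known for general dependent entries. Eldar and Mendelson [13] proved stability for isotropic sub-Gaussian vectors, without an efficient algorithm. Duchi and Ruan [11] showed that stability gives fast local convergence, but their initialization needs further distributional assumptions.

Our starting point is the work of Gao, Liu and Wang [14, Theorem 2.2 and Proposition 3.3]. They assume that $a$ is isotropic and sub-Gaussian, and that the fourth-moment map $\mathcal T(X)=\mathbb E[(a^*Xa)\,aa^*]$ has the form
$$\mathcal T(xx^*)=\tau_2\|x\|^2I+\tau_3xx^*+\tau_4\operatorname{diag}(|x_1|^2,\dots,|x_d|^2).\tag{1.1}$$
The coefficients are known and satisfy $\tau_2>0$, $\tau_3>0$ and $\tau_3+\tau_4>0$. A corrected spectral initialization followed by Wirtinger Flow then recovers a fixed signal from $O(d\log^2d)$ noiseless measurements.

Our objective is to remove the structure (1.1), the logarithms and the sub-Gaussian tails together. We use the following conditions, with constants $K\ge1$ and $p>4$.

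**Conditions on the measurements:**

- **(A)** $\mathbb E aa^*=I$, and $\mathbb E|a^*v|^p\le K^p$ for all unit $v$.
- **(B)** For some $\sigma$-field $\mathcal F$, the vector $a'=\mathbb E[a\mid\mathcal F]$ satisfies $\mathbb E|a'^*v|^2\ge K^{-2}$ and $\mathbb E\exp(|a'^*v|^2/K^2)\le2$ for all unit $v$.

The algorithm does not need to know $\mathcal F$. Every isotropic sub-Gaussian vector satisfies both conditions, with $a'=a$. Given (A), condition (B) also holds in the following heavy-tailed cases, after enlarging $K$.

- The entries are independent and centered. Condition on the sign of the real or imaginary part of each entry, whichever has the larger variance.
- The entries are $\pm r_i$, with uniform signs independent of arbitrarily dependent $r_i\ge0$. Condition on the signs.
- The vector is an independent sum of a nondegenerate sub-Gaussian vector and any centered vector. Condition on the first summand.

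We call a signal $x$ **$\kappa$-stable**, where $0<\kappa\le1$, if
$$\mathbb E\big||a^*z|^2-|a^*x|^2\big|\ge\kappa\|zz^*-xx^*\|_F\qquad\text{for all }z\in\mathbb F^d.\tag{1.2}$$
This condition is necessary. Suppose that, with probability $1/2$, some decoder estimates $xx^*$ within $C\|e\|_1/N$ for all $x$ and $e$. Applying it to $y_j=|a_j^*z|^2$ and taking expectations gives (1.2) with $\kappa=1/(2C)$.

In the model of [14] every signal is stable. Indeed, (1.1) gives $\mathbb E(a^*\Delta a)^2\ge\min(\tau_3,\tau_3+\tau_4)\|\Delta\|_F^2$. Hölder's inequality and the sub-Gaussian moment bounds then give (1.2).

Our main result, Theorem 3.3, says that under (A) and (B), with $\mathcal T$ known, all $\kappa$-stable signals are recovered in polynomial time from $O(d)$ measurements.

Neither PhaseLift nor the usual spectral method can do this. For $d\ge4$, let $a\in\mathbb R^d$ consist of a random sign followed by an independent uniform point on the sphere of radius $\sqrt{d-1}$. Each unit marginal exceeds $0.02$ in modulus with probability at least $3/4$. Since $\langle a,z\rangle^2-\langle a,x\rangle^2=\langle a,z-x\rangle\langle a,z+x\rangle$, all signals are stable with an absolute $\kappa$. Yet for $x=(1,0,\dots,0)^T$ we have $\mathcal T(xx^*)=I$. Moreover, $(I-xx^*)/(d-1)$ has the same trace and measurements as $xx^*$, for every $N$.

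The generality has a price. The exponent of our running time depends on $K,p,\kappa$ and is very large, so the earlier methods remain faster where they apply.

Section 2 describes the initialization, and Section 3 proves linear convergence. Section 4 treats unknown fourth moments. The initialization is analyzed in Section 5, and the concentration estimates are in the Appendix.

## 2. Generalized Spectral Initialization

We identify $\mathbb F^d$ with $\mathbb R^n$, where $n=d$ or $2d$, using $\langle u,v\rangle=\operatorname{Re}u^*v$. Thus $zz^*$ is a Hermitian $d\times d$ matrix, while $zz^T$ is a real $n\times n$ matrix. A *density matrix* is a positive semidefinite matrix of trace one. Put
$$\operatorname{dist}(z,x)=\min_{\omega\in\mathbb F,\,|\omega|=1}\|z-\omega x\|,\qquad \nu_\zeta(e)=\min_{|O|\le\zeta N}\frac1N\sum_{j\notin O}|e_j|.$$

Constants $c,C>0$ depend only on $K,p,\kappa$ and the accuracy parameters. *With high probability* means with probability at least $1-C\exp(-cN)$, provided $N\ge Cd$. We count real arithmetic operations, allowing eigendecompositions and Gaussian sampling. Semidefinite programs are solved only approximately.

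**The spectral matrix.** Let
$$\Omega_\zeta=\Big\{w\in[0,1]^N:\ \frac1N\sum_jw_j\ge1-\zeta,\quad\frac1N\sum_jw_ja_ja_j^*\preceq(1+\zeta)I\Big\}.$$
If $\Omega_{\zeta/2}\ne\emptyset$, semidefinite programming finds some $w\in\Omega_\zeta$ in polynomial time. In the spirit of [6], we truncate with $[t]_R=\min(\max(t,0),R)$ and define
$$\rho=\sup\Big\{r>0:\frac1N\sum_jw_j[y_j/r^2]_R\ge1\Big\},\qquad Y=\frac1N\sum_jw_j[y_j/\rho^2]_R\,a_ja_j^*.$$
If the set is empty, we put $\rho=0$ and output the zero vector. Replacing $(x,e)$ by $(sx,s^2e)$ with $s>0$ multiplies $\rho$ by $s$ and leaves $Y$ unchanged. We may therefore normalize $\|x\|=1$ in the proofs.

**Lemma 2.1.** *Assume (A) and let $\delta\in(0,1)$. There is $R$ such that, for each sufficiently small $\zeta$, with high probability $\Omega_{\zeta/2}\neq\emptyset$ and the following hold.*

*(a) For all $w\in\Omega_{2\zeta}$ and all $\Delta=zz^*-xx^*$,*
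$$\Big|\frac1N\sum_jw_j|a_j^*\Delta a_j|-\mathbb E|a^*\Delta a|\Big|\le\delta\|\Delta\|_F.$$

*(b) For all $w\in\Omega_\zeta$, all unit $x$ and all $e$ with $\nu_\zeta(e)\le\zeta$, we have $|\rho-1|\le\delta$ and $\|Y-\mathcal T(xx^*)\|\le\delta$.*

The proof is in the Appendix. The map $\mathcal T$ may have a large kernel, so we cannot invert it. We work instead with the polynomial
$$P(z)=\mathbb E|a^*z|^4-2z^*Yz,\tag{2.1}$$
which is computable from $\mathcal T$ and $Y$. Up to a constant, it approximates
$$\mathcal E_x(z)=\mathbb E\big(|a^*z|^2-|a^*x|^2\big)^2.$$

**Pseudo-expectations and tests.** Let $\mathcal P_\ell$ be the set of linear functionals $\tilde{\mathbb E}$ on real polynomials in $z\in\mathbb R^n$ of degree at most $2\ell$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0,\qquad\tilde{\mathbb E}[(\|z\|^2-1)f]=0$$
whenever the degrees permit; see [2]. This set is compact and convex, and it contains evaluation at every unit vector. Its elements satisfy the Cauchy–Schwarz inequality, and $\tilde{\mathbb E}zz^T$ is a density matrix.

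Let $\mathcal Q$ be the set of quadratic forms on real symmetric matrices given by
$$Q(X)=\sum_i\langle M_i,X\rangle^2,\qquad M_i=M_i^T,\qquad\sum_iM_i^2\preceq I.$$
The matrix $\sum_iM_i^2$ is a linear function of $Q$, so $\mathcal Q$ is compact and convex too. For a density matrix $S$, put
$$\Psi_S(Q)=\min_{\tilde{\mathbb E}\in\mathcal P_\ell}\tilde{\mathbb E}\big[P(z)+Q(zz^T-S)+\eta^2z^TSz\big].$$
By duality, maximizing $\Psi_S$ over $\mathcal Q$ is a semidefinite program of size polynomial in $\binom{n+2\ell}{n}$.

**Generalized Spectral Initialization.** Given parameters $\ell,\eta,\delta$, set $h=\sqrt\delta/20$, $T=\lfloor80\delta^{-1}\log n\rfloor+1$ and $L_0=0$. One *run* performs the following steps for $t=0,\dots,T-1$.

1. Put $S_t=\exp(L_t)/\operatorname{tr}\exp(L_t)$, and record a unit leading eigenvector of $S_t$.
2. Find $Q_t=\sum_i\langle M_i,\cdot\rangle^2\in\mathcal Q$ that maximizes $\Psi_{S_t}$ to within $\delta$.
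3. Put $L_{t+1}=L_t+hW_t$, where $W_t=\sum_ig_iM_i$ and the $g_i$ are fresh standard Gaussians.

**Definition 2.1.** The *initialization list* consists of the vectors $\rho v$, where $v$ ranges over the eigenvectors recorded in $5^TN$ independent runs.

**Theorem 2.2.** *Assume (A) and (B), and let $\varepsilon\in(0,1)$. There are parameters $R,\ell,\eta,\delta$, depending only on $K,p,\varepsilon$, such that for each sufficiently small $\zeta$ the following holds with high probability.*

*The list is computed in $N^C$ operations. For every $x\ne0$ and every $e$ with $\nu_\zeta(e)\le\zeta\|x\|^2$, with probability at least $1-\exp(-N)$ over the runs, it contains a vector $z$ with*
$$\operatorname{dist}(z,x)\le\varepsilon\|x\|.$$

The proof is given in Section 5. It needs no stability assumption, and it uses $P$ only through the inequality
$$\tilde{\mathbb E}P-P(x)\ge\tilde{\mathbb E}\mathcal E_x-\delta\qquad\text{for all }\tilde{\mathbb E}\in\mathcal P_\ell.\tag{2.2}$$

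## 3. Phase Retrieval with Dependent Measurements

We refine the initialization using a weighted form of the loss in [11] and the geometrically decaying steps of [8]. Let
$$f(z)=\frac1N\sum_jw_j\big||a_j^*z|^2-y_j\big|,\qquad G(z)=\frac2N\sum_jw_j\operatorname{sgn}(|a_j^*z|^2-y_j)\,a_ja_j^*z.$$
Put $m=\kappa/3$ and $q=1-m^2/400$. Let $z_0$ minimize $f$ over the initialization list, and iterate
$$z_{k+1}=z_k-\xi_kG(z_k),\qquad\xi_k=m^2q^k/1600.\tag{3.1}$$

**Lemma 3.1 (Sharpness Condition).** *Suppose Lemma 2.1(a) holds with $\delta\le\kappa/6$. If $x$ is a $\kappa$-stable unit vector, then for all $z$,*
$$m\operatorname{dist}(z,x)-2\nu_\zeta(e)\le f(z)-f(x)\le2(\|z\|+1)\operatorname{dist}(z,x).$$

**Proof.** Put $\Delta=zz^*-xx^*$, and let $O$ attain the minimum in $\nu_\zeta(e)$. Let $s=N^{-1}\sum_jw_j|a_j^*\Delta a_j|$, and let $s'$ be the same sum over $j\notin O$. The triangle inequality gives
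$$2s'-s-2\nu_\zeta(e)\le f(z)-f(x)\le s.$$
The upper bound follows from $s\le2\|\Delta\|_*\le2(\|z\|+1)\operatorname{dist}(z,x)$.

Setting the weights on $O$ to zero gives an element of $\Omega_{2\zeta}$. Hence Lemma 2.1(a) and (1.2) give $2s'-s\ge\frac\kappa2\|\Delta\|_F$. Finally,
$$\|\Delta\|_F^2\ge\tfrac12(\|z\|^2+1)^2-2|z^*x|^2\ge\tfrac12\operatorname{dist}^2(z,x).\qquad\blacksquare$$

**Lemma 3.2 (Smoothness Condition).** *For all $z,z'$,*
$$\|G(z)\|\le4\|z\|,\qquad f(z')\ge f(z)+\langle G(z),z'-z\rangle-2\|z'-z\|^2.$$

**Proof.** Both bounds use $N^{-1}\sum_jw_ja_ja_j^*\preceq2I$, and the first is immediate. For the second, bound each absolute residual at $z'$ below by that residual times the sign of the residual at $z$. Then expand $|a_j^*z'|^2$ about $z$. ∎

**Theorem 3.3.** *Assume (A) and (B). There are $\zeta,c,C>0$, depending only on $K,p,\kappa$, with the following property. If $N\ge Cd$, then with probability at least $1-C\exp(-cN)$ over the $a_j$, the statements below hold simultaneously for all $\kappa$-stable $x$ and all $e\in\mathbb R^N$.*

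*Given the data and $\mathcal T,K,p,\kappa$, the vector $z_0$ is computed in $N^C$ operations, and each step of (3.1) costs $O(Nd)$. With probability at least $1-\exp(-N)$ over the runs,*
$$\|z_kz_k^*-xx^*\|_F\le\Big(1-\frac{\kappa^2}{3600}\Big)^k\|x\|^2+C\nu_\zeta(e)\qquad\text{for all }k\ge0.\tag{3.2}$$

In particular, the iterates converge to the signal when any $\zeta N$ intensities are changed arbitrarily. The order $N=O(d)$ is optimal, since the $a_j$ must span $\mathbb F^d$.

**Proof.** Apply Theorem 2.2 with $\varepsilon=m^2/96$. Take $\zeta\le\min(m^2/128,\,1/(2R))$, small enough for Lemma 3.1 to apply. Write $\nu=\nu_\zeta(e)$.

Suppose first that $\nu\ge\zeta\|x\|^2$. If $\rho>0$, its definition gives $1\le R\zeta+(2\|x\|^2+\nu)/\rho^2$. Hence $\rho^2\le C\nu$. Since $\sum_k\xi_k=1/4$, Lemma 3.2 gives $\|z_k\|\le3\rho$, and (3.2) follows.

Otherwise, normalize $\|x\|=1$. Put
$$D_k=\operatorname{dist}(z_k,x),\qquad r_k=mq^k/16,\qquad\Theta=8\nu/m\le m/16.$$
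We prove by induction that $D_k\le r_k+\Theta$. Comparing $z_0$ with the vector from Theorem 2.2 by means of Lemma 3.1 gives $mD_0\le6\varepsilon+2\nu$. This settles $k=0$.

Assume the bound at step $k$. Then $D_k\le m/8$ and $\|G(z_k)\|\le5$. Note that $\xi_k=mr_k/100$.

If $D_k\le r_k/2+\Theta$, then $D_{k+1}\le D_k+5\xi_k\le r_{k+1}+\Theta$.

If $D_k>r_k/2+\Theta$, let $x'$ be the unimodular multiple of $x$ nearest to $z_k$. The two lemmas give
$$\langle G(z_k),z_k-x'\rangle\ge mD_k-2\nu-2D_k^2\ge mD_k/2.$$
Therefore
$$D_{k+1}^2\le D_k^2-m\xi_kD_k+25\xi_k^2\le D_k^2-\tfrac12m\xi_kD_k\le\big(D_k-(1-q)r_k\big)^2.$$
This completes the induction. Now (3.2) follows from $\|z_kz_k^*-xx^*\|_F\le3D_k$. ∎

## 4. Unknown Fourth Moments

When $\mathcal T$ is unknown, measurements can be traded for time. The proof applies matrix concentration on symmetric tensors, an idea used for tensor PCA in [24].

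**Theorem 4.1.** *Suppose that $\mathbb Eaa^*=I$ and that (B) holds with $a'=a$. Fix a $\kappa$-stable $x$ and an integer $4\le D\le d$, and let*
$$N\ge C\,\frac{d^2}{D}\log\frac{3d}D.$$
*There is an initialization that uses only the data and $K,\kappa,D$, and takes $N^C(3d/D)^{CD}$ operations. With probability at least $1-d^{-3}-C/N$ over the $a_j$, it gives the guarantee (3.2) of Theorem 3.3 for this $x$ and every $e$.*

**Proof.** We may assume $\|x\|=1$. Replace $\mathbb E|a^*z|^4$ in (2.1) by $N^{-1}\sum_j|a_j^*z|^4$, and replace $\ell$ by $\max(\ell,D)$. The running time is then as stated. By Lemma 5.4, it suffices to verify (2.2).

Lemma 2.1(b), with accuracy $\delta/8$, bounds the error due to $Y$ by $\delta/2$. Chebyshev's inequality gives $N^{-1}\sum_j|a_j^*x|^4\le\mathbb E|a^*x|^4+\delta/4$ with probability at least $1-C/N$. It remains to prove
$$\frac1N\sum_j\tilde{\mathbb E}|a_j^*z|^4\ge\mathbb E\tilde{\mathbb E}|a^*z|^4-\delta/4\qquad\text{for all }\tilde{\mathbb E}\in\mathcal P_D.\tag{4.1}$$

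Write $|a^*z|^2=z^TAz$, where $A\succeq0$ and $A^2=\|a\|^2A$. Let $A^{(i)}$ act on the $i$th factor of $(\mathbb R^n)^{\otimes D}$. Consider
$$X=\binom D2^{-1}\sum_{i<i'}A^{(i)}A^{(i')}\succeq0$$
on the symmetric subspace, which has dimension $M\le(9d/D)^D$. The matrix $\Gamma=\tilde{\mathbb E}[z^{\otimes D}(z^{\otimes D})^T]$ is a density matrix on this subspace, and $\langle\Gamma,X\rangle=\tilde{\mathbb E}|a^*z|^4$. Sorting the terms of $X^2$ by the number of shared indices gives
$$\langle\Gamma,X^2\rangle\le\tilde{\mathbb E}\Big[|a^*z|^8+\frac{4\|a\|^2}D|a^*z|^6+\frac{4\|a\|^4}{D^2}|a^*z|^4\Big].$$

We use the main theorem of [9]: if $b\in\mathbb R^n$ is centered and $O(K)$-sub-Gaussian, then $CK^8\|z\|^8-\mathbb E\langle b,z\rangle^8$ is a sum of squares. Apply it to the vector $b$ defined in Section 5. Since $8(s^8+t^8)-(s^2+t^2)^4$ is also a sum of squares, we obtain $\mathbb E\tilde{\mathbb E}|a^*z|^8\le CK^8$ over either field. Together with $\mathbb E\|a\|^8\le CK^8d^4$ and Cauchy–Schwarz, this gives
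$$\langle\Gamma,\mathbb EX^2\rangle\le C_1d^2/D^2.$$

For $\lambda>0$ put $B=\lambda\mathbb EX-\frac{\lambda^2}2\mathbb EX^2$. Since $X\succeq0$, we have $\log\mathbb E\exp(-\lambda X)\preceq-B$. By Lemma A.1,
$$\mathbb E\operatorname{tr}\exp\Big(NB-\lambda\sum_jX_j\Big)\le M.$$
By Markov's inequality, $NB-\lambda\sum_jX_j\preceq\log(Md^3)I$ with probability at least $1-d^{-3}$. Pairing this with $\Gamma$ bounds the loss in (4.1) by
$$\frac{\lambda C_1d^2}{2D^2}+\frac{\log(Md^3)}{\lambda N}.$$
Take $\lambda=\delta D^2/(4C_1d^2)$. Since $\log(Md^3)\le CD\log(3d/D)$, both terms are at most $\delta/8$. ∎

For fixed $0<s<1$ and large $d$, therefore, $N=d^{2-s}$ measurements suffice in time $\exp(O(d^s\log^2d))$.

For a lower bound we use the planted sign model of [7, 19] and the standard Hermite calculation for it. For unit $x\in\mathbb R^d$, let $a=\pm x+(I-xx^T)g$, with a uniform sign and an independent standard Gaussian $g$. As in the example of Section 1, $K$ and $\kappa$ are absolute constants. The intensities of $x$ all equal $1$.

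Let $\mathbb P_1$ be the law of $(a_1,\dots,a_N)$ when $x$ is uniform on the sphere. Let $\mathbb P_0$ be the standard Gaussian law. If $N\ge Cd$, Lemma A.2 shows that under $\mathbb P_0$ no vector of bounded norm approximately fits the intensities $1,\dots,1$. Hence recovering $x$ distinguishes the two laws.

**Proposition 4.2.** *If $N\ge d$ and $ND\le d^2/100$, every polynomial $F$ of degree at most $D$ in $a_1,\dots,a_N$ satisfies*
$$(\mathbb E_1F-\mathbb E_0F)^2\le\tfrac12\operatorname{Var}_0F.$$

**Proof.** Let $h_k$ be the orthonormal Hermite polynomials, and put $\phi(t)=\sum_{k\text{ even}}h_k(1)^2t^k$. Let $c_r$ be the coefficient of $t^{2r}$ in $\phi(t)^N$. Expand $F$ in Hermite polynomials and use $\mathbb E_0[h_k(\langle a,x\rangle)h_k(\langle a,x'\rangle)]=\langle x,x'\rangle^k$. This gives
$$\sup_F\frac{(\mathbb E_1F-\mathbb E_0F)^2}{\operatorname{Var}_0F}=\sum_{1\le r\le D/2}c_r\,\mathbb E\langle x,x'\rangle^{2r},$$
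where $x,x'$ are independent and uniform.

We have $h_2(1)=0$, and Cramér's inequality gives $h_k(1)^2\le2$. Thus $c_1=0$, and $\phi(t)\le1+4t^4$ for $t^2\le1/2$. Taking $t^4=r/(4N)$ gives
$$c_r\le\phi(t)^Nt^{-2r}\le\exp(r)(4N/r)^{r/2}.$$
Also $\mathbb E\langle x,x'\rangle^{2r}\le(r/d)^r$. The $r$th term is therefore at most $(6\sqrt{Nr}/d)^r\le2^{-r}$. Sum over $r\ge2$. ∎

This is a lower bound for polynomials only. Lattice methods solve the exactly noiseless model [25]. However, the proof is unchanged if the sign $\pm1$ is replaced by $\pm\sqrt{1-\sigma^2}+\sigma g_0$, with $g_0$ Gaussian and $\sigma$ a small constant. The intensities $y_j=1$ then have error $O(\sigma)$, which Theorem 4.1 tolerates.

## 5. Proof of Theorem 2.2

We show that a pseudo-expectation which nearly fits the data is either close to rank one or detected by a test in $\mathcal Q$. Each such test lowers, with constant probability, a potential that starts at $\log n$.

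The potential is that of matrix multiplicative weights [1]. Entropy arguments and random contractions were used to round pseudo-expectations in [2, 3, 18]. The coupling below is inspired by stochastic localization [12].

Let $\omega$ be independent of $a$ and $\mathcal F$. It is uniform on $\{\pm1\}$ if $\mathbb F=\mathbb R$, and on $\{\pm\sqrt2,\pm\sqrt2i\}$ if $\mathbb F=\mathbb C$. Regard $b=\omega a$ and $b'=\omega a'=\mathbb E[b\mid\mathcal F,\omega]$ as vectors in $\mathbb R^n$. Both are symmetric, and
$$\mathbb Ebb^T=I,\qquad\langle b,v\rangle^2\le2|a^*v|^2.$$

For unit $v$, condition (B) gives $\mathbb E\langle b',v\rangle^2\ge K^{-2}$ and $\mathbb E\langle b',v\rangle^{2j}\le2^jj!K^{2j}$. Summing the exponential series, and separately applying Hölder's inequality, gives for all $v$
$$\mathbb E\exp\langle b',v\rangle\le\exp(K^2\|v\|^2),\qquad\mathbb E|\langle b',v\rangle|\ge c_0\|v\|,\tag{5.1}$$
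where $c_0=1/(3K^5)$. Set $\theta=c_0/(4K)$ and $\mu=\theta c_0/8$.

**Lemma 5.1.** *For each $\Sigma\succeq0$, there are a standard Gaussian $g\in\mathbb R^n$, coupled to $(a,b)$, and a bounded matrix $H=H(g)$ such that:*

*(a) $\mathbb E[b\,\varphi(g)]=\mathbb E[H\nabla\varphi(g)]$ for every polynomial $\varphi$;*

*(b) $\mathbb E\operatorname{tr}(\Sigma HH^T)\le2\operatorname{tr}\Sigma$ and $\mathbb E\operatorname{tr}(\Sigma H^TH)\le2\operatorname{tr}\Sigma$;*

*(c) $\mathbb E\operatorname{tr}(\Sigma H)\ge2\mu\operatorname{tr}\Sigma$.*

**Proof.** Work in an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. Then $\Sigma$ is a nonnegative combination of the projections onto the first $k$ coordinates, $1\le k\le n$. We construct one coupling that satisfies (b) and (c) for all these projections.

Using independent randomness, generate signs $s_1,\dots,s_n$ successively. Given $b'$ and $s_{<j}$, the sign $s_j$ has mean
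$$\beta_j=\theta\big(\operatorname{sgn}b'_j-\mathbb E[\operatorname{sgn}b'_j\mid s_{<j}]\big).$$
Since $\mathbb E[\beta_j\mid s_{<j}]=0$, the signs are independent and uniform. Put
$$m_k=\mathbb E[b'\mid s_{\le k}]=\sum_{j\le k}s_jh_j,\qquad h_j=\mathbb E[b'\beta_j\mid s_{<j}].$$

The law of $b'$ given $s_{\le k}$ has density $\Lambda_k=\prod_{j\le k}(1+s_j\beta_j)$ with respect to the law of $b'$. The entropy variational inequality and (5.1) give
$$\langle m_k,v\rangle\le\mathbb E[\log\Lambda_k\mid s_{\le k}]+K^2\|v\|^2.$$
Also $\mathbb E\log\Lambda_k\le\sum_{j\le k}\mathbb Es_j\beta_j=\sum_{j\le k}\mathbb E\beta_j^2\le k\theta^2$. Taking $v=m_k/(2K^2)$ yields
$$\sum_{j\le k}\mathbb E\|h_j\|^2=\mathbb E\|m_k\|^2\le4K^2\theta^2k\le k.\tag{5.2}$$

For $j\le k$, the definition of $h_j$ and Jensen's inequality give
$$\mathbb E(h_j)_j\ge\theta\big(\mathbb E|b_j'|-\mathbb E|(m_{j-1})_j|\big)\ge\theta\big(c_0-\mathbb E|(m_k)_j|\big).$$
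By Cauchy–Schwarz and (5.2),
$$\sum_{j\le k}\mathbb E(h_j)_j\ge\theta(c_0-2K\theta)k=4\mu k.\tag{5.3}$$

Now put $g_j=s_j|g_j'|$, where $g'$ is an independent standard Gaussian vector. Then $g$ is standard Gaussian and $\mathbb E[b\mid g]=m_n$. Define
$$\chi(t)=\exp(t^2/2)\int_{|t|}^\infty\exp(-u^2/2)\,du\le\sqrt{\pi/2}.$$
Integration by parts in one variable gives $\mathbb E[\operatorname{sgn}(g_j)\varphi(g_j)]=\mathbb E[\chi(g_j)\varphi'(g_j)]$. In particular, $\mathbb E\chi(g_j)=\sqrt{2/\pi}>1/2$.

Let $H$ have columns $\chi(g_j)h_j$. Since $h_j$ depends only on $g_{<j}$, integration by parts proves (a). We also have
$$\mathbb EHH^T\preceq2\,\mathbb Em_nm_n^T\preceq2I.$$
This and (5.2) prove (b), while (5.3) proves (c). ∎

**Lemma 5.2.** *For each $\alpha\in(0,1)$ there are $\ell_0\ge2$ and $0<\eta\le\alpha$, depending only on $K,\alpha$, with the following property. Let $\ell\ge\ell_0$, $\tilde{\mathbb E}\in\mathcal P_\ell$ and $Z=\tilde{\mathbb E}zz^T$. Suppose that $\tilde{\mathbb E}\mathcal E_x\le\eta^2$ for a unit vector $x$, and that for some density matrix $\Sigma$,*
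$$\tilde{\mathbb E}\langle W,zz^T-Z\rangle^2\le\eta^2\operatorname{tr}(\Sigma W^2)\qquad\text{for all symmetric }W.\tag{5.4}$$
*Then $\|Z\|\ge1-\alpha$.*

**Proof.** Put $k=\lceil6/(\mu^2\alpha)\rceil$ and $\ell_0=2k$. Implied constants in this proof depend only on $K,\alpha$. Let $\lambda_1\ge\lambda_2$ be the largest eigenvalues of $Z$, with orthonormal eigenvectors $v_1,v_2$, and write $z_i=\langle z,v_i\rangle$. Suppose that $r:=1-\lambda_1>\alpha$.

*Step 1: the second eigenvalue is small.* Apply (5.4) to $v_iv_i^T$ and to $(v_1v_2^T+v_2v_1^T)/2$. This gives
$$\tilde{\mathbb E}(z_i^2-\lambda_i)^2\le\eta^2,\qquad\tilde{\mathbb E}z_1^2z_2^2\le\eta^2/4.$$
By Cauchy–Schwarz, $\lambda_1\lambda_2\le5\eta^2/4$, so $\lambda_2\le2\eta$.

Put $\Pi=I-v_1v_1^T$, $u=\Pi z$ and $U=\Pi Z\Pi$. Then $\operatorname{tr}U=r$ and $\|U\|\le2\eta$. Since $1-\|u\|^2=z_1^2$ on the sphere, $\tilde{\mathbb E}\|u\|^{2j}\le1$ for $j\le2k$. By (5.4) with $W=\Pi$, we have $\tilde{\mathbb E}(\|u\|^2-r)^2\le\eta^2$. Cauchy–Schwarz and induction now give
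$$\big|\tilde{\mathbb E}\|u\|^{2j}-r^j\big|\le j\eta\qquad(j\le k+1).$$

*Step 2: the coupling.* Apply Lemma 5.1 to $\Sigma'=U+\mu r\,\Pi\Sigma\Pi$, whose trace lies in $[r,2r]$. Part (a) gives $\mathbb EH=\mathbb Ebg^T$, which has norm at most one. Parts (b) and (c) therefore give
$$\mathbb E\operatorname{tr}(UH)\ge\mu r,\qquad\mathbb E(\operatorname{tr}(UH))^2\le\mathbb E\operatorname{tr}(UHH^T)\le4.\tag{5.5}$$
Let $W=\Pi(H+H^T)\Pi/2$. Since $W^2\preceq\Pi(HH^T+H^TH)\Pi/2$, part (b) also gives
$$\mathbb E\operatorname{tr}(\Sigma W^2)\le4/\mu.\tag{5.6}$$

Put $\gamma=\langle g,u\rangle$. For fixed $z$, we have $\mathbb E\gamma^{2j}=(2j-1)!!\,\|u\|^{2j}$. Hence $\mathbb E\tilde{\mathbb E}\gamma^{2j}=O(1)$ for $j\le2k$, and
$$\mathbb E\tilde{\mathbb E}\gamma^{2j}=(2j-1)!!\,r^j+O(\eta)\qquad(j\le k+1).\tag{5.7}$$

Let $F(g)=\tilde{\mathbb E}\gamma^{2k}$. For unit $v$,
$$\langle\nabla F,v\rangle^2=4k^2\big(\tilde{\mathbb E}[\gamma^{2k-1}\langle u,v\rangle]\big)^2\le4k^2\|U\|\,\tilde{\mathbb E}\gamma^{4k-2}.$$
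The Gaussian Poincaré inequality gives
$$\operatorname{Var}F=O(\eta).\tag{5.8}$$

We now estimate $J=\mathbb E\tilde{\mathbb E}[\langle b,u\rangle\gamma^{2k+1}]$ in two ways.

*Step 3: lower bound.* For each fixed $z$, Lemma 5.1(a) gives
$$\mathbb E[\langle b,u\rangle\gamma^{2k+1}]=(2k+1)\,\mathbb E[(z^TWz)\gamma^{2k}].$$
This is an identity of polynomials in $z$, so we may apply $\tilde{\mathbb E}$ to it. By (5.4), (5.6) and Cauchy–Schwarz, replacing $z^TWz$ by $\langle W,Z\rangle=\operatorname{tr}(UH)$ costs $O(\eta)$. Then (5.5), (5.7) and (5.8) give
$$J=(2k+1)\,\mathbb E[\operatorname{tr}(UH)F]+O(\eta)\ge\mu(2k+1)!!\,r^{k+1}-O(\sqrt\eta).\tag{5.9}$$

*Step 4: upper bound.* Since $\langle b,u\rangle=\langle b,z\rangle-\langle b,v_1\rangle z_1$, the quadratic form
$$4|a^*z|^2+2\langle b,v_1\rangle^2\|z\|^2-\langle b,u\rangle^2$$
in $z$ is nonnegative. It is therefore a sum of squares, and it remains one after multiplication by $\gamma^{2k}$.

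Put $B=4|a^*x|^2+2\langle b,v_1\rangle^2$, so that $\mathbb EB=6$ and $\mathbb EB^2=O(1)$. We obtain
$$\mathbb E\tilde{\mathbb E}[\langle b,u\rangle^2\gamma^{2k}]\le\mathbb E[BF]+4\,\mathbb E\tilde{\mathbb E}\big[(|a^*z|^2-|a^*x|^2)\gamma^{2k}\big]\le6\,\mathbb EF+O(\sqrt\eta).$$
The last inequality uses Cauchy–Schwarz, (5.8) and $\tilde{\mathbb E}\mathcal E_x\le\eta^2$. Another application of Cauchy–Schwarz gives
$$J^2\le\mathbb E\tilde{\mathbb E}[\langle b,u\rangle^2\gamma^{2k}]\;\mathbb E\tilde{\mathbb E}\gamma^{2k+2}\le6(2k-1)!!\,(2k+1)!!\,r^{2k+1}+O(\sqrt\eta).$$

Since $r>\alpha$, comparison with (5.9) gives
$$\mu^2(2k+1)r\le6+O(\sqrt\eta).$$
The left side exceeds $12$. This is a contradiction for small $\eta$. ∎

Fix $\alpha\in(0,1/24)$ and take $\ell_0,\eta$ from Lemma 5.2. Let $\ell\ge\ell_0$ and $\delta=\alpha\eta^2$. In the next two lemmas, $x$ is a unit vector and $P$ is any quartic polynomial satisfying (2.2).

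**Lemma 5.3.** *Let $S$ be a density matrix with $x^TSx\le1-6\alpha$. If $Q\in\mathcal Q$ maximizes $\Psi_S$ to within $\delta$, then $Q(xx^T-S)\ge\delta$.*

**Proof.** For $\tilde{\mathbb E}\in\mathcal P_\ell$, put $V=\max_{Q'\in\mathcal Q}\tilde{\mathbb E}Q'(zz^T-S)$. We claim that
$$\tilde{\mathbb E}\mathcal E_x+V+\eta^2\tilde{\mathbb E}z^TSz\ge\eta^2(1-3\alpha).\tag{5.10}$$
All three terms are nonnegative, so we may assume that the first two are at most $\eta^2$.

The constraint $\sum_iM_i^2\preceq I$ is strictly feasible. By semidefinite duality, there is $\Lambda\succeq0$ with $\operatorname{tr}\Lambda=V$ such that, for every symmetric $W$,
$$\operatorname{tr}(\Lambda W^2)\ge\tilde{\mathbb E}\langle W,zz^T-S\rangle^2=\tilde{\mathbb E}\langle W,zz^T-Z\rangle^2+\langle W,Z-S\rangle^2.$$
Choose a density matrix $\Sigma$ with $\Lambda\preceq\eta^2\Sigma$. Lemma 5.2 gives $\|Z\|\ge1-\alpha$. Taking $W=Z$ then gives $\langle Z,S\rangle\ge\|Z\|_F^2-\eta\ge1-3\alpha$. This proves (5.10).

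The objective in $\Psi_S$ is affine in each of $Q$ and $\tilde{\mathbb E}$. Hence (2.2), (5.10) and the minimax theorem give
$$\max_{\mathcal Q}\Psi_S\ge P(x)+\eta^2(1-4\alpha).$$
Evaluation at $x$ belongs to $\mathcal P_\ell$. The approximate maximizer therefore satisfies
$$Q(xx^T-S)+\eta^2x^TSx\ge\eta^2(1-5\alpha),$$
which proves the lemma. ∎

**Lemma 5.4.** *With probability at least $5^{-T}$, a run records a vector $v$ with $\operatorname{dist}^2(v,x)\le24\alpha$.*

**Proof.** Let $\Phi_t=\log\operatorname{tr}\exp(L_t)-x^TL_tx$. Then $\Phi_t\ge0$ and $\Phi_0=\log n$. We have
$$\Phi_{t+1}-\Phi_t=B_t-h\langle W_t,xx^T-S_t\rangle,$$
where
$$B_t=\log\operatorname{tr}\exp(L_t+hW_t)-\log\operatorname{tr}\exp(L_t)-h\langle W_t,S_t\rangle.$$

Condition on the past. Convexity gives $B_t\ge0$, while Jensen's inequality and Lemma A.1 give $\mathbb EB_t\le h^2/2$. Thus $B_t\le5h^2$ with probability at least $0.9$.

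Suppose that $x^TS_tx\le1-6\alpha$. By Lemma 5.3, $\langle W_t,xx^T-S_t\rangle$ is a centered Gaussian of variance at least $\delta$. It exceeds $\sqrt\delta/2$ with probability at least $0.3$. With probability at least $1/5$, therefore,
$$\Phi_{t+1}-\Phi_t\le5h^2-h\sqrt\delta/2=-\delta/80.$$

Call step $t$ good if this decrease occurs or if $x^TS_tx>1-6\alpha$. All $T$ steps are good with probability at least $5^{-T}$. Since $T\delta/80>\log n$, the second alternative must then occur for some $t$.

For that $t$, the second eigenvalue of $S_t$ is at most $6\alpha$. Its leading eigenvector $v$ thus satisfies $\langle v,x\rangle^2\ge1-12\alpha$. Hence $\operatorname{dist}^2(v,x)\le2-2|\langle v,x\rangle|\le24\alpha$. ∎

**Proof of Theorem 2.2.** Normalize $\|x\|=1$, and take $\alpha=\varepsilon^2/96$ and $\ell=\ell_0$. Apply Lemma 2.1 with accuracy $\delta/8$. Since
$$P(z)-\mathcal E_x(z)=-2z^*\big(Y-\mathcal T(xx^*)\big)z-\mathbb E|a^*x|^4,$$
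inequality (2.2) holds for all admissible $x$ and $e$.

By Lemma 5.4, with probability at least $1-\exp(-N)$ one of the $5^TN$ runs records $v$ with $\operatorname{dist}(v,x)\le\varepsilon/2$. Since $|\rho-1|\le\varepsilon/2$, the vector $\rho v$ is as required. Finally, $5^T\le d^C$ and $\ell$ is constant, which gives the running time. ∎

## Appendix A

**Lemma A.1** ([23, Lemma 3.4]). *For a fixed symmetric matrix $L$ and independent random symmetric matrices $X_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(L+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(L+\sum_i\log\mathbb E\exp X_i\Big).$$

For $X_i=hg_iM_i$ with $g_i$ standard Gaussian, $\log\mathbb E\exp X_i=h^2M_i^2/2$. The remaining lemmas assume only (A).

**Lemma A.2.** *Fix $r,\delta>0$ and a bounded Lipschitz function $\phi:\mathbb F^2\to\mathbb R$. With high probability,*
$$\sup_{\|u\|,\|v\|\le r}\Big|\frac1N\sum_j\phi(a_j^*u,a_j^*v)-\mathbb E\phi(a^*u,a^*v)\Big|\le\delta.$$

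**Proof.** For independent uniform signs and vector-valued maps $F$, the contraction inequality of [20] states that
$$\mathbb E\sup_F\sum_js_j\phi(F(j))\le\sqrt2\operatorname{Lip}(\phi)\,\mathbb E\sup_F\sum_{j,i}s_{ji}F_i(j).$$
After symmetrization, the expectation of each one-sided supremum is therefore at most
$$Cr\operatorname{Lip}(\phi)\,\mathbb E\Big\|\frac1N\sum_js_ja_j\Big\|\le Cr\operatorname{Lip}(\phi)\sqrt{d/N}.$$
The bounded differences inequality completes the proof. ∎

The next lemma uses a minimax argument from robust mean estimation; see [10].

**Lemma A.3.** *For each $\zeta\in(0,1)$, with high probability $\Omega_\zeta\ne\emptyset$.*

**Proof.** Put $M=2/\zeta$. For a density matrix $Z$ on $\mathbb F^d$, there is a centered Gaussian vector $v$ with $\mathbb E\|v\|^2\le2$ such that, for every $a$,
$$\exp(-a^*Za/M)=\mathbb E_v\cos(\operatorname{Re}a^*v).$$
Apply Lemma A.2 to the cosine with accuracy $\zeta/(2M)$ and $r^2=8M/\zeta$. The event $\|v\|>r$ contributes at most $4/r^2$ to the deviation. Hence, for all $Z$ simultaneously, the numbers $t_j=a_j^*Za_j$ satisfy
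$$\frac1N\sum_jM\big(1-\exp(-t_j/M)\big)\le\mathbb Ea^*Za+\zeta=1+\zeta.$$

Set $w_j=M(1-\exp(-t_j/M))/t_j$, with $w_j=1$ if $t_j=0$. Then $\exp(-t_j/M)\le w_j\le1$. Consequently
$$\frac1N\sum_j(1-w_j)\le\zeta,\qquad\frac1N\sum_jw_ja_j^*Za_j\le1+\zeta.$$
By the minimax theorem, a single $w$ with average at least $1-\zeta$ satisfies the second inequality for every $Z$. ∎

**Lemma A.4.** *Fix $\delta>0$, $M\ge1$ and a locally Lipschitz $\phi$ with $|\phi(s,t)|\le L(1+|s|^2+|t|^2)$. For small enough $\zeta$, with high probability, all $w\in\Omega_{2\zeta}$ and $\|u\|,\|v\|\le1$ satisfy*
$$\frac1N\sum_jw_j(|a_j^*u|^2-M)_+\le\frac{2K^4}M,\tag{A.1}$$
$$\Big|\frac1N\sum_jw_j\phi(a_j^*u,a_j^*v)-\mathbb E\phi(a^*u,a^*v)\Big|\le\delta.\tag{A.2}$$

**Proof.** For bounded Lipschitz $\phi$, the weights change the average by at most $2\zeta\sup|\phi|$. Thus (A.2) follows from Lemma A.2 in this case.

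Apply this to $\min(|s|^2,M)$, whose expectation is at least $1-K^4/M$ for unit $u$. Subtracting from $N^{-1}\sum_jw_j|a_j^*u|^2\le1+2\zeta$ gives (A.1) for unit $u$. Monotonicity extends it to $\|u\|\le1$.

For general $\phi$, take $M'\ge1$ and a compactly supported Lipschitz cutoff $0\le\psi\le1$ that equals one when $|s|^2,|t|^2\le2M'$. Then $\phi\psi$ is bounded and Lipschitz, and
$$|\phi(1-\psi)|\le6L\big((|s|^2-M')_++(|t|^2-M')_+\big).$$
By (A.1) and condition (A), this remainder contributes $O(LK^4/M')$ to both averages. Choose $M'$ large. ∎

**Proof of Lemma 2.1.** Lemma A.3 gives $\Omega_{\zeta/2}\ne\emptyset$.

For (a), normalize $\|\Delta\|_F=1$. Then $\Delta=uu^*-vv^*$ with $\|u\|,\|v\|\le1$. Apply (A.2) to $\phi(s,t)=\big||s|^2-|t|^2\big|$.

For (b), put $\beta=5K^4/R$ and $\lambda_\pm=1\pm\beta$, with $R$ large enough that $\beta\le\min(\delta,1/2)$. Write $t=|a^*x|^2$. Condition (A) gives
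$$\mathbb E[\lambda_-t]_R\le1-\beta,\qquad\mathbb E[\lambda_+t]_R\ge1+\beta/2.$$
By Hölder's inequality, it also gives
$$\big\|\mathbb E\big([\lambda_\pm t]_R\,aa^*\big)-\mathcal T(xx^*)\big\|\le\beta K^4+2^{p/2}K^pR^{2-p/2}.$$
Since $p>4$, we can fix $R$ so that the right side is at most $\delta/2$.

Let $d_j=[\lambda_\pm y_j]_R-[\lambda_\pm|a_j^*x|^2]_R$. Then $|d_j|\le R$ and $N^{-1}\sum_j|d_j|\le(R+2)\zeta$. By (A.1),
$$\Big\|\frac1N\sum_jw_jd_ja_ja_j^*\Big\|\le M(R+2)\zeta+\frac{2RK^4}M.$$
This is arbitrarily small if we first take $M$ large and then $\zeta$ small.

Now apply (A.2) to $[\lambda_\pm|s|^2]_R$ and to $[\lambda_\pm|s|^2]_R|s'|^2$, as functions of $(s,s')$. We obtain
$$\frac1N\sum_jw_j[\lambda_-y_j]_R<1<\frac1N\sum_jw_j[\lambda_+y_j]_R.$$
Moreover, both matrices $Y_\pm=N^{-1}\sum_jw_j[\lambda_\pm y_j]_R\,a_ja_j^*$ are within $\delta$ of $\mathcal T(xx^*)$.

The displayed inequalities imply $\lambda_-\le\rho^{-2}\le\lambda_+$. Hence $|\rho-1|\le\beta\le\delta$ and $Y_-\preceq Y\preceq Y_+$, which proves (b). ∎
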